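# Subsampled Frank-Wolfe with One Stored Vector: Step Sizes Alone Give the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe methods with a subsampling oracle have cheap iterations and need little memory, but their known guarantees show no saving in total work. This paper studies the smallest such method: draw one of $n$ atoms uniformly at random, move toward it or away from it, and discard it. We give a step-size rule for which the error after $t$ iterations is $\tilde O(C(n/t)^3)$, where $C$ is the curvature constant. The known rate for subsampled Frank-Wolfe is $O(Cn/t)$, and deterministic full-gradient methods cannot beat $C(n/t)^2$ for the same work, up to logarithms. Under geometric strong convexity, the same rule converges linearly with a cube-root dependence on the condition number. The rule uses a table of scalars, and the iterate is the only vector of the ambient space that is stored. For large $n$, both exponents are optimal among linear-span methods, even those that store a number of vectors proportional to $n$.

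## 1. Introduction

Consider the problem

$$\min_{x\in\mathcal M} f(x),\qquad \mathcal M=\operatorname{conv}\{a_1,\dots,a_n\},\tag{OPT}$$

with $f$ convex and differentiable. We measure work in *atom evaluations*, each of which computes one number $\langle\nabla f(x),a_i-x\rangle$. An iteration of the Frank-Wolfe (FW) algorithm uses $n$ of them.

Kerdreux, Pedregosa and d'Aspremont (2018) proposed to inspect only a random fraction $\eta$ of the atoms. They proved convergence for the resulting randomized FW (RFW) and randomized away-step FW (RAFW), and observed large speedups. Their bounds do not explain these speedups: an iteration is cheaper by a factor $\eta$, but the number of iterations grows by $1/\eta$ or $1/\eta^2$.

Their motivating setting is a data set too large for memory. There one can neither keep a collection of useful atoms nor fetch a chosen atom on demand. How fast can a subsampled method be under these restrictions?

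We study the iteration

$$x_{t+1}=x_t+\gamma_t\,(a_{i_t}-x_t),\qquad i_t\text{ uniform in }[n].\tag{1}$$

It makes a FW step if $\gamma_t>0$ and an away step if $\gamma_t<0$. It has no momentum vector, no stored atoms and no control over the sampling. Its only freedom is the step size, and this turns out to be enough.

**Outline and main contribution.** The table gives the number of atom evaluations needed for accuracy $\varepsilon$, up to constants and further logarithmic factors. Here $\kappa$ is the geometric condition number defined in §2.

| Method | Convex | Geometrically strongly convex |
|---|---|---|
| FW, away-step FW | $nC/\varepsilon$ | $n\kappa\log(1/\varepsilon)$ |
| RFW, RAFW | $nC/\varepsilon$ | $(n\kappa/\eta)\log(1/\varepsilon)$ |
| Accelerated full gradient, with restarts | $n(C/\varepsilon)^{1/2}$ | $n\kappa^{1/2}\log(1/\varepsilon)$ |
| **Iteration (1), this paper** | $n(C/\varepsilon)^{1/3}$ | $n\kappa^{1/3}\log(1/\varepsilon)$ |

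- §2 describes the step-size rule and states the two rates.
- §3 shows that more stored vectors, larger subsamples and free full gradients do not improve the exponent $1/3$.
- §4 applies the results to $\ell_1$-constrained regression.

The results concern atom evaluations and stored vectors. The scalar bookkeeping involves linear programs whose size is polynomial in $C/\varepsilon$ and $\log n$. We have not tried to make this part practical.

### 1.1 Related work

The rates of FW and its away-step variant are in Jaggi (2013) and Lacoste-Julien and Jaggi (2015). Accelerated methods applied to the weights of the atoms have error $\tilde O(1/T^2)$ after $T$ passes (Nesterov, 2005). Accelerated coordinate descent has the same exponent (Fercoq and Richtárik, 2015). Altschuler and Parrilo (2025) showed that step sizes alone partially accelerate gradient descent. Their schedule is fixed in advance, whereas ours is adaptive.

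Cube-root complexities are known in neighboring settings. Carmon, Jambulapati, Jin and Sidford (2021) minimize a maximum of $n$ Lipschitz functions on a Euclidean ball with leading term $n\varepsilon^{-2/3}$, using importance sampling. Karmarkar, O'Carroll and Sidford (2026) solve matrix games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products. For squared distances, these exponents correspond to ours. Neither result covers a general $f$ or iteration (1).

Ouyang (2026) obtains a $1/T^3$ rate for quadratics on the $\ell_1$ ball from full gradients. That rate involves the Euclidean smoothness constant in the space of weights, which can be of order $nC$.

Our proof uses several existing ideas.

- Accelerating a randomized method through proximal subproblems is the Catalyst idea (Lin, Mairal and Harchaoui, 2015).
- Combining extrapolation with cuts follows accelerated level methods (Lan, 2015).
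- Bounding the movement of Steiner points by the loss of mean width is due to Bubeck, Klartag, Lee, Li and Sellke (2020).
- As we recall it, Martínez-Rubio, Bullins, Guzmán and Molina (2026) use selectors with small movement to accelerate first-order methods on $\ell_p$ balls in nondual norms.
- The lower bound adapts the hard function of Nemirovski (1994).

We do not claim these mechanisms as new. The contribution is that the optimal rate can be reached inside iteration (1), from the curvature constant alone.

**Notation.** Let $\Delta$ be the unit simplex of $\mathbb R^n$, with vertices $e_i$. Put $F(z)=f(\sum_i z_ia_i)$, and let $F^*$ be the optimal value. We write $h(z)=F(z)-F^*$ and $h(x)=f(x)-F^*$. An unmarked norm is the Euclidean norm on weights. No norm on the ambient space is needed. We work with exact real arithmetic.

## 2. Randomized Frank-Wolfe with One Stored Vector

We assume that a constant $C>0$ is known such that

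$$F(z+\gamma(e_i-z))\le F(z)+\gamma\langle\nabla F(z),e_i-z\rangle+\tfrac C2\gamma^2\tag{C}$$

whenever $|\gamma|\le1$ and both points lie in $\Delta$. The away curvature constant $C_f^A$ used by Kerdreux et al. is one such constant. So is $L\operatorname{diam}(\mathcal M)^2$, if $\nabla f$ is $L$-Lipschitz in some norm.

For the linear rate we also assume that, for a known $\mu\in(0,C]$,

$$2\mu\,h(z)\le\Big(\max_{i:\,z_i>0}\partial_iF(z)-\min_j\partial_jF(z)\Big)^2\quad\text{for all }z\in\Delta,\tag{G}$$

and we set $\kappa=C/\mu$. Condition (G) holds with $\mu$ equal to the geometric strong convexity constant $\mu_f^A$, or to its analogue for generally strongly convex functions (Lacoste-Julien and Jaggi, 2015, proofs of Theorems 8 and 11). It therefore covers the hypotheses under which RAFW was analyzed.

**Epochs.** The method maintains the iterate $x$ and its weights $z$. Within an epoch, the usual FW step size is biased toward a *center* $y\in\mathbb R^n$. Very small FW steps are skipped, which keeps $z$ sparse.

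> **Algorithm 1: Epoch$(y,\theta,m)$.** Repeat $m$ times:
> 1. Draw $i$ uniformly from $[n]$.
> 2. Compute $r=\langle-\nabla f(x),a_i-x\rangle+C\langle y-z,e_i-z\rangle$.
> 3. Let $\gamma$ be $r/(3C)$ clipped to $[-z_i,1]$. If $0<\gamma<\theta$, set $\gamma=0$.
> 4. Update $x\leftarrow x+\gamma(a_i-x)$ and $z\leftarrow z+\gamma(e_i-z)$.

Unlike RAFW, this loop never scans the active set. It moves away from an atom only when that atom happens to be drawn.

**Choosing the center.** The center mixes an incumbent $u$ with a guess $s$ of the optimal weights. The guess comes from a polytope $K$ of remaining candidates. For $\omega\sim\mathcal N(0,I_n)$, let $v_K(\omega)$ be the almost surely unique maximizer of $\langle\omega,\cdot\rangle$ on $K$. Its mean $\operatorname{st}(K)$ is the *Steiner point* of $K$.

A stage receives a bound $H$ on the current error and a bound $R$ on the $\ell_1$ distance to the optimal weights. Its task is to bring the error down to $H/2$.

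> **Algorithm 2: Stage$(H,R,\delta)$.** Set
> $$k=\lceil (CR^2/H)^{1/3}\rceil,\qquad N=\big\lceil22k\sqrt{\ln(2n)\ln(8k)}\big\rceil,\qquad\theta=\frac{R^2}{12N^8},$$
> $$m=\lceil6n\ln(144N^9/\delta)\rceil,\qquad N'=\lceil200k^2\ln(3N/\delta)\rceil.$$
> Let $u\leftarrow z$ and $K\leftarrow\{v\in\mathbb R^n:\|v-z\|_1\le R\}$.
>
> Repeat $N$ times, stopping early if $K$ becomes empty:
> 1. Let $s$ be the average of $N'$ independent copies of $v_K(\omega)$.
> 2. Set $y=(ku+s)/(k+1)$ and run Epoch$(y,\theta,m)$.
> 3. If $F(z)\le F(u)-H/(16k)$, *accept*: set $u\leftarrow z$.
> 4. Otherwise *cut*: set $K\leftarrow K\cap\{v:C\langle y-z,v-z\rangle\le-H/4\}$.
>
> Finally, run Epoch$(u,\theta,m)$.

Each epoch starts where the previous one ended, even after a cut. The test in line 3 uses the current value $f(x)$ and one stored value. The ambient points with weights $u$, $s$ and $y$ are never needed.

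**The complete rule.** Fix $\varepsilon\in(0,C)$ and $\delta\in(0,1/2)$, and start at any atom.

1. For $\lceil n\ln(4/\delta)\rceil$ draws, take $\gamma=0$ and record the index that minimizes $\langle\nabla f(x),a_i-x\rangle$.
2. For as many further draws, take $\gamma=1$ if that index appears and $\gamma=0$ otherwise.
3. Put $S=\lceil\log_2(C/\varepsilon)\rceil$. For $j=0,\dots,S-1$, run Stage$(H_j,R_j,\delta/(2S))$ with $H_j=2^{-j}C$.

In general take $R_j=2$. Under (G), take $R_j=\min\{2,\sqrt{8H_j/\mu}\}$.

### 2.1 Analysis

**Theorem 2.1.** *Assume (C), and let $\ell=\ln(nC/(\varepsilon\delta))$. The rule keeps every iterate of (1) in $\mathcal M$ and stops after*

$$T=O\big(n\,(C/\varepsilon)^{1/3}\,\ell^2\big)$$

*iterations. With probability at least $1-\delta$, the following both hold.*

1. *The last iterate satisfies $h(x_T)\le\varepsilon$.*
2. *Between iterations the method stores only $x_t$ and $\operatorname{poly}(C/\varepsilon,\ell)$ scalars and indices. All its linear programs have size $\operatorname{poly}(C/\varepsilon,\ell)$. These bounds do not depend on the ambient dimension.*

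**Proof.** See Appendix A. ∎

**Proof sketch.** The *first part* shows that an epoch minimizes $F+\frac C2\|\cdot-y\|^2$ over $\Delta$ to high accuracy in logarithmically many passes. This is where subsampling pays. Each direction $e_i-z$ has curvature at most $3C$, although the full Hessian may have norm of order $nC$.

The *second part* is a dichotomy. Either the epoch improves the incumbent by $H/(16k)$, or it yields a half-space that contains a solution and lies at distance $\Omega(R/k)$ from $s$.

The *last part* counts the cuts. A cut of that depth reduces the Gaussian width of $K$ by $\tilde\Omega(R/k)$, and the initial width is $O(R\sqrt{\log 2n})$. So each outcome occurs $\tilde O(k)$ times. ∎

**Theorem 2.2.** *Assume (C) and (G). Then the conclusions of Theorem 2.1 hold with*

$$T=O\big(n\,\kappa^{1/3}\,S\,\ln^2(n\kappa S/\delta)\big),\qquad S=\lceil\log_2(C/\varepsilon)\rceil.$$

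**Proof.** See Appendix B. ∎

**Comparison with deterministic convergence rates.** Take the unit $\ell_1$ ball of $\mathbb R^d$ and convex functions whose gradient is 1-Lipschitz from $\ell_1$ to $\ell_\infty$. Then $n=2d$ and $C=4$. Guzmán and Nemirovski (2015) prove that every deterministic first-order method has worst-case error $\Omega(1/(T^2\log(T+1)))$ after $T\le d$ gradient queries.

For $d\ge\varepsilon^{-1/2}$, any such method that evaluates all atoms at each query point thus needs $\tilde\Omega(n\varepsilon^{-1/2})$ evaluations. Iteration (1) needs $\tilde O(n\varepsilon^{-1/3})$. Subsampling is therefore polynomially faster than every one of these methods, whatever their memory.

## 3. More Stored Vectors Do Not Help

A *$b$-register method* with subsample size $p$ keeps $b$ vectors, initially independent of $f$. It may use randomness and unlimited scalar memory and computation. In each iteration it does the following.

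1. It receives $p$ independent uniformly drawn atoms.
2. It queries the value and the **full gradient** of $f$ at finitely many adaptively chosen points of $\mathcal M$. These points must lie in the span of its registers and the $p$ atoms.
3. It replaces its registers by any $b$ vectors in that span.

Its output must also be a point of $\mathcal M$ in that span. Our method has $b=p=1$. The class also allows momentum, storing up to $b$ atoms with exact reoptimization over them, and storing linear sketches of the atomic set.

**Theorem 3.1.** *Let $k,b\ge1$ be integers, $n\ge128bk^2$ and $p\le n/8$, and take $a_i=e_i$. For every $b$-register method there is a convex $f$ with the following properties.*

1. *It satisfies (C) with $C=18k$ and (G) with $\mu=1/(16k^2)$, and $\max_{\mathcal M}h\le9/(32k^2)$.*
2. *If the method draws at most $kn/32$ atoms, its output has error at least $1/(32k^2)$ with probability at least $1/2$.*

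**Proof.** See Appendix C. ∎

The error in Theorem 3.1 equals $C/(576k^3)$, and $\kappa=288k^3$. In the stated range of $n$, accuracy $\varepsilon$ therefore requires $\Omega(n(C/\varepsilon)^{1/3})$ draws. Reducing the error tenfold under (G) requires $\Omega(n\kappa^{1/3})$ draws. Up to logarithms, one register is as good in the worst case as $n/(128k^2)$ registers.

## 4. Applications

**Lasso problem.** Consider minimizing $\frac12\|Bw-c\|^2$ subject to $\|w\|_1\le\rho$, where $B$ has $d$ columns $B_j$. Take the atoms $\pm\rho B_j$ and $f(x)=\frac12\|x-c\|^2$, so that $C=4\rho^2\max_j\|B_j\|^2$.

An iteration reads one random column and updates the prediction vector $x=Bw$. By Theorem 2.1, accuracy $\varepsilon$ takes $\tilde O(d(C/\varepsilon)^{1/3})$ column reads, and no column is retained. The same holds, with $C$ multiplied by $L$, for any convex loss that is $L$-smooth in the predictions, such as the logistic loss.

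**Streaming model.** If the atoms arrive in chunks of $p=\eta n\le n$ independent uniform draws, apply (1) to each in turn. Then $\tilde O((C/\varepsilon)^{1/3}/\eta)$ chunks suffice, compared with $O(C/(\eta\varepsilon))$ for RFW.

## 5. Conclusion and future work

With suitable step sizes, one random atom per iteration and one stored vector attain the optimal rate for large $n$. Several questions remain.

- Our rule needs away steps. We do not know the optimal rate when $\gamma_t\ge0$.
- The analysis uses independent draws from a finite set. It does not cover all the correlated subsets and infinite atomic sets allowed by RFW.
- A cheaper substitute for the Steiner point would be needed for a practical method.

## References

- J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. *Math. Program.*, 2025.
- S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.
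- Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. *COLT*, 2021.
- O. Fercoq and P. Richtárik. Accelerated, parallel, and proximal coordinate descent. *SIAM J. Optim.*, 2015.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- T. Kerdreux, F. Pedregosa and A. d'Aspremont. Frank-Wolfe with subsampling oracle. arXiv:1803.07348, 2018.
- S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. *NIPS*, 2015.
- G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*, 2015.
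- H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. *NIPS*, 2015.
- D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina. Preprints on nondual first-order convex optimization, 2026. Cited from memory and not used in the proofs.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.

## Appendix A. Proof of sublinear convergence

**Structure of the proof.** Lemmas 1 and 2 describe one epoch, and Lemma 3 concerns Steiner points. Lemma 4 combines them to analyze a stage. Throughout,

$$P_y(v)=F(v)+\tfrac C2\|v-y\|^2,$$

which is $C$-strongly convex, and $\hat z$ is its minimizer over $\Delta$.

### A.1 Lemmas

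**Lemma 1.** *Let $0<\theta<1$ and $\xi=6C\theta$. Let $E_t=P_y(z)-P_y(\hat z)$ after $t$ steps of Epoch$(y,\theta,m)$. Then $z$ stays in $\Delta$, at most $E_0/(C\theta^2)$ steps have $\gamma>0$, and*

$$\mathbb P(E_m>\xi)\le e^{-m/(6n)}E_0/\xi.$$

**Proof.** A step with $\gamma\in[-z_i,1]$ preserves the sum of the weights. It multiplies the weights other than $z_i$ by $1-\gamma\ge0$, and it replaces $z_i$ by $z_i+\gamma(1-z_i)\ge0$. So $z$ stays in $\Delta$.

If $i$ is drawn, line 2 computes $r_i=-\langle\nabla P_y(z),e_i-z\rangle$. By (C) and $\|e_i-z\|^2\le2$, a step $\gamma$ decreases $P_y$ by at least $\gamma r_i-\frac{3C}2\gamma^2$. Call $i$ *skipped* if its clipped step lies in $(0,\theta)$. Every other index gives a decrease of at least

$$D_i=\max_{-z_i\le\gamma\le1}\Big(\gamma r_i-\tfrac{3C}2\gamma^2\Big)\ge0.$$

Hence $E_t$ is nonincreasing. A positive step has $\theta\le\gamma\le r_i/(3C)$, so it decreases $P_y$ by at least $\frac32C\theta^2$. This bounds the number of positive steps.

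Let $d=\hat z-z$. Strong convexity and $\sum_id_i=0$ give

$$E_t\le\sum_i\Big(r_id_i-\tfrac C2d_i^2\Big).$$

Since $d_i/3\in[-z_i,1]$, the $i$-th term is at most $3D_i$. A skipped index has $0<r_i<3C\theta$, and $\sum_i(d_i)_+\le1$. So the skipped terms sum to at most $3C\theta$. When $E_t>\xi$ it follows that

$$\sum_{i\text{ not skipped}}D_i\ge\frac{E_t-3C\theta}3\ge\frac{E_t}6.$$

Together with monotonicity, this yields

$$\mathbb E\big[E_{t+1}\mathbf 1_{E_{t+1}>\xi}\big]\le\Big(1-\frac1{6n}\Big)\,\mathbb E\big[E_t\mathbf 1_{E_t>\xi}\big].$$

Iterate and apply Markov's inequality. ∎

**Lemma 2.** *Suppose $z\in\Delta$ and $P_y(z)\le P_y(\hat z)+\xi$. Put $\nu=\sqrt{2\xi/C}$ and $g=C(y-z)$. For every $v\in\Delta$ and every minimizer $z^*$ of $F$ on $\Delta$,*

$$F(v)\ge F(z)+\langle g,v-z\rangle-\xi-C\nu\|v-z\|,\tag{2}$$

$$\|z-z^*\|\le\|y-z^*\|+\nu,\qquad h(z)\le\tfrac C2\|y-z^*\|^2+\xi.\tag{3}$$

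**Proof.** Strong convexity gives

$$P_y(v)\ge P_y(\hat z)+\tfrac C2\|v-\hat z\|^2\quad\text{for all }v\in\Delta.\tag{4}$$

Taking $v=z$ shows that $\|z-\hat z\|\le\nu$. Therefore

$$P_y(v)\ge P_y(z)-\xi+\tfrac C2\|v-z\|^2-C\nu\|v-z\|.$$

Expanding $\|v-y\|^2$ around $z$ gives (2).

Taking $v=z^*$ in (4) and using $P_y(\hat z)\ge F^*$ gives $\|\hat z-z^*\|\le\|y-z^*\|$. This proves the first part of (3). The second part follows from $F(z)\le P_y(z)\le P_y(z^*)+\xi$. ∎

For a nonempty compact convex set $K$, let $\sigma_K$ be its support function and let $W(K)=\mathbb E\,\sigma_K(\omega)$ be its Gaussian width.

**Lemma 3.** *Let $K'\subseteq K$ be nonempty compact convex subsets of an $\ell_1$ ball of radius $R$ in $\mathbb R^n$, and let $k\ge1$.*

1. *We have $\operatorname{st}(K)\in K$ and $0\le W(K)\le R\sqrt{2\ln(2n)}$.*
2. *If $\|\operatorname{st}(K)-\operatorname{st}(K')\|\ge R/(2k)$, then $W(K)-W(K')\ge R/\big(9k\sqrt{\ln(8k)}\big)$.*
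3. *If $s$ is the average of $N'\ge100k^2$ independent copies of $v_K(\omega)$, then $\|s-\operatorname{st}(K)\|\le R/(5k)$ except with probability at most $e^{-N'/(200k^2)}$.*

**Proof.** *Part 1.* The Steiner point is an average of points of $K$. The width is translation invariant and is at least $\mathbb E\langle\omega,v\rangle=0$ for any $v\in K$. It is at most $R\,\mathbb E\|\omega\|_\infty\le R\sqrt{2\ln(2n)}$.

*Part 2.* The function $\varphi=\sigma_K-\sigma_{K'}$ is nonnegative and $2R$-Lipschitz, with mean $D=W(K)-W(K')$. The Gaussian Poincaré inequality gives $(\mathbb E\varphi^2)^{1/2}\le D+2R$. Since $\nabla\sigma_K=v_K$ almost everywhere, Gaussian integration by parts gives

$$\operatorname{st}(K)-\operatorname{st}(K')=\mathbb E[\omega\,\varphi(\omega)].$$

Let $Z$ be the component of $\omega$ along this vector. For $\tau\ge0$, shifting the Gaussian density shows that $\mathbb E(Z-\tau)_+^2\le e^{-\tau^2/2}$. By Cauchy–Schwarz,

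$$\frac R{2k}\le\mathbb E[Z\varphi]\le\tau D+\mathbb E[(Z-\tau)_+\varphi]\le\tau D+e^{-\tau^2/4}(D+2R).$$

With $\tau=2\sqrt{\ln(8k)}$ we get $R/(4k)\le(\tau+\frac18)D$, which implies the claim.

*Part 3.* The samples lie in a Euclidean ball of radius $R$, so $\mathbb E\|s-\operatorname{st}(K)\|\le R/\sqrt{N'}\le R/(10k)$. Changing one sample changes this norm by at most $2R/N'$. Apply McDiarmid's inequality with deviation $R/(10k)$. ∎

**Lemma 4.** *Let $R\le2$ and $H\le CR^2$. Suppose a stage starts at $z$ with $h(z)\le H$ and $\|z-z^*\|_1\le R$ for some minimizer $z^*$. With probability at least $1-\delta$, it ends with $h(z)\le H/2$, and each of its epochs has $E_0\le23CR^2$.*

**Proof.** Here $\xi=6C\theta=CR^2/(2N^8)$ and $\nu=R/N^4$. Say that an epoch *fails* if $E_m>\xi$, and that a guess *fails* if $\|s-\operatorname{st}(K)\|>R/(5k)$.

**First part: localization.** We claim that, until the first failure, $u$ and $z$ are within $2R+j\nu$ of $z^*$ after $j$ epochs. This holds for $j=0$. Each guess $s$ lies in the initial ball, so it is within $2R$ of $z^*$. Each center is a convex combination of $u$ and $s$. The claim now follows by induction from (3).

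As $(N+1)\nu\le R$, all these points are within $3R$ of $z^*$. By (3), or by $H\le CR^2$ for the first epoch, each epoch starts with $h(z)\le5CR^2$. Thus

$$E_0\le h(z)+\tfrac C2(6R)^2\le23CR^2.$$

By Lemma 1 and Lemma 3(3), each epoch or guess fails with probability at most $\delta/(3N)$, given no earlier failure. There are at most $2N+1$ of them. So with probability at least $1-\delta$ none fails, and we assume this from now on.

For $v\in\{u,z^*\}$, the error term in (2) is at most

$$\xi+6CR\nu\le\frac{7CR^2}{N^4}\le\frac H{16k},\tag{5}$$

because $CR^2\le k^3H$ and $N\ge22k$.

**Second part: cuts are valid and deep.** Suppose, for a contradiction, that $h(u)>7H/16$ when the loop ends. Since $F(u)$ never increases, this holds throughout the loop.

Consider a round that ends in a cut, and put $g=C(y-z)$. In this round $F(z)>F(u)-H/(16k)$, so $h(z)>6H/16$. By (2) and (5) with $v=z^*$,

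$$\langle g,z^*-z\rangle\le-h(z)+H/16<-H/4.$$

Hence $g\ne0$ and $z^*$ survives every cut. In particular, the loop runs for all $N$ rounds.

By (2) and (5) with $v=u$, we have $\langle g,z-u\rangle>-H/(8k)$. The definition of $y$ gives

$$k(z-u)=(s-z)-(k+1)g/C.$$

Therefore $\langle g,s-z\rangle>k\|g\|^2/C-H/8$. Every $v$ in the new set $K'$ satisfies $\langle g,v-z\rangle\le-H/4$, and so

$$\langle g,s-v\rangle>\frac{k\|g\|^2}C+\frac H8\ge\|g\|\sqrt{\frac{kH}{2C}}\ge\|g\|\,\frac R{\sqrt2\,k}.$$

Taking $v=\operatorname{st}(K')$ gives

$$\|\operatorname{st}(K)-\operatorname{st}(K')\|\ge\frac R{\sqrt2\,k}-\frac R{5k}\ge\frac R{2k}.$$

**Last part: counting.** Put $\Lambda=\sqrt{\ln(2n)\ln(8k)}\ge1$. By parts 1 and 2 of Lemma 3, there are at most $9\sqrt2\,k\Lambda\le13k\Lambda$ cuts. Each acceptance lowers $h(u)$ by at least $H/(16k)$, so there are fewer than $9k$ acceptances. The number of rounds is then less than $22k\Lambda\le N$, a contradiction.

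Thus $h(u)\le7H/16$ when the loop ends. The final epoch gives $F(z)\le P_u(z)\le F(u)+\xi$, and $\xi\le H/16$ by (5). ∎

### A.2 Main proof

**Accuracy.** Let $x_0$ be the starting atom. With probability at least $1-\delta/2$, the first two steps of the rule find an atom $a$ that minimizes $\langle\nabla f(x_0),\cdot\rangle$ over $\mathcal M$, and move to it. By (C) and convexity,

$$f(a)\le f(x_0)+\langle\nabla f(x_0),a-x_0\rangle+C/2\le F^*+C/2.$$

The simplex has $\ell_1$ diameter at most 2, so Lemma 4 applies to each stage in turn. A union bound gives $h(x_T)\le2^{-S}C\le\varepsilon$ with probability at least $1-\delta$.

**Number of iterations.** Stage $j$ has $k_j=\lceil(4\cdot2^j)^{1/3}\rceil$ and uses at most $(N+1)m=O(nk_j\ell^2)$ iterations. Summing the geometric series gives the bound on $T$.

**Memory.** Let $J$ be the set of indices at which $z$ or $s$ has ever been nonzero. The vectors $z,u,s,y$, the center of the $\ell_1$ ball, and the normals of the at most $N$ current cuts are all supported on $J$. They occupy $O(N|J|)$ scalars.

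Coordinates outside $J$ enter the description of $K$ only through the $\ell_1$ constraint. So $v_K(\omega)$ uses at most one of them, the one with the largest $|\omega_i|$. Its index is uniform outside $J$, its sign is uniform, and its magnitude is the maximum of $n-|J|$ independent half-normal variables. These three quantities can be sampled directly. Thus $v_K(\omega)$ is found by a linear program with $O(|J|)$ variables and $O(|J|+N)$ constraints, and each guess adds at most $N'$ indices to $J$.

Within an epoch, only positive steps can add an index. By Lemmas 1 and 4, an epoch adds at most $23R^2/\theta^2=O(N^{16}/R^2)$ indices. Since $R^2\ge H/C\ge\varepsilon/C$, summing over all epochs and guesses gives $|J|\le\operatorname{poly}(C/\varepsilon,\ell)$. This proves Theorem 2.1. ∎

## Appendix B. Proof of linear convergence

The next lemma is the standard passage from a gradient inequality to quadratic growth, in the $\ell_1$ norm on weights.

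**Lemma 5.** *Under (G), every $z\in\Delta$ is within $\ell_1$ distance $\sqrt{8h(z)/\mu}$ of a minimizer.*

**Proof.** Fix $0<c<\sqrt{\mu/8}$, and let $v$ minimize $\sqrt{h(v)}+c\|v-z\|_1$ over $\Delta$.

Suppose $h(v)>0$. Let $i$ and $j$ attain the maximum and the minimum in (G) at $v$. The direction $e_j-e_i$ is feasible, and by (G) the derivative of $\sqrt h$ along it is at most $-\sqrt{\mu/2}$. The second term grows at rate at most $2c<\sqrt{\mu/2}$. This contradicts the choice of $v$.

So $h(v)=0$, and comparing with $z$ gives $c\|v-z\|_1\le\sqrt{h(z)}$. Let $c$ increase to $\sqrt{\mu/8}$ and use compactness of the set of minimizers. ∎

**Proof of Theorem 2.2.** If stage $j$ starts with error at most $H_j$, Lemma 5 shows that $R_j$ is a valid radius. Also $H_j\le CR_j^2$, because $H_j\le C$ and $\mu\le C$. The accuracy and memory arguments of §A.2 therefore apply unchanged.

Every stage now has $k\le\lceil2\kappa^{1/3}\rceil$, so it uses $O(n\kappa^{1/3}\ln^2(n\kappa S/\delta))$ iterations. There are $S$ stages. ∎

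## Appendix C. Proof of the lower bound

### C.1 A lemma on registers

A few stored vectors can give substantial weight to only a few atoms that are not drawn again.

**Lemma 6.** *Let $V\subseteq\mathbb R^n$ be a subspace of dimension at most $b$, let $I\subseteq[n]$, and let $\alpha>0$. At most $|I|+b/\alpha$ indices $i$ satisfy $z_i>\alpha$ for some $z\in\Delta\cap(V+\operatorname{span}\{e_l:l\in I\})$.*

**Proof.** Let $V'$ be the projection of $V$ onto the coordinates outside $I$. By Auerbach's lemma, $V'$ has a basis $v^1,\dots,v^{b'}$ with $b'\le b$ and $\|v^l\|_1=1$, in which every vector of $\ell_1$ norm at most 1 has coefficients in $[-1,1]$.

The projection of any $z$ in the statement is such a vector. Hence $z_i\le\sum_l|v^l_i|$ for $i\notin I$. These upper bounds do not depend on $z$, and they sum to at most $b$. ∎

### C.2 Proof of Theorem 3.1

**The function.** Choose distinct indices $c_1,\dots,c_k\in[n]$ uniformly at random, and put $\beta=1/(4k^2)$. With $\Delta_k$ the unit simplex of $\mathbb R^k$, define

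$$v_j(z)=-z_{c_j}-j\beta,\qquad\Phi(z)=\max_{q\in\Delta_k}\Big(\langle q,v(z)\rangle-\frac\beta4\|q\|^2\Big),\qquad f(z)=\psi\Big(\Phi(z)+\frac3{4k}\Big).$$

Here $\psi(0)=0$, and $\psi'(t)$ is $t$ clipped to $[0,1/k]$.

The function $\Phi$ is convex and 1-Lipschitz, and its gradient is $8k^2$-Lipschitz. So $f$ is convex with a $(1+8k)$-Lipschitz gradient on $\mathbb R^n$. This gives (C) with $C=18k$.

We have $\max_jv_j-\beta/4\le\Phi\le\max_jv_j$. In particular $\Phi\le0$ on $\Delta$, and there

$$f=\tfrac12\Big(\Phi+\frac3{4k}\Big)_+^2\le\frac9{32k^2}.$$

The point $z^*=\frac1k\sum_je_{c_j}$ has $\Phi(z^*)\le-1/k$, so the optimal value is 0.

To check (G), suppose $t=\Phi(z)+3/(4k)>0$. The difference of partial derivatives in (G) is at least

$$\langle\nabla f(z),z-z^*\rangle\ge t\,(\Phi(z)-\Phi(z^*))\ge t/(4k).$$

Since $h(z)=t^2/2$, condition (G) holds with $\mu=1/(16k^2)$.

**What a query reveals.** Suppose $z\in\Delta$ and $z_{c_j}\le\beta/2$. Then two facts hold.

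(a) *The value and gradient of $f$ at $z$ depend only on $c_1,\dots,c_j$.* The maximizer in $\Phi$ has the form $q_l=(2/\beta)(v_l-\lambda)_+$, and $q_j\le1$ forces $\lambda\ge v_j-\beta/2$. For $l>j$ we have $v_l\le-(j+1)\beta\le v_j-\beta/2$, so $q_l=0$. Thus $q$ is the maximizer of the problem restricted to the first $j$ coordinates.

(b) *We have $f(z)\ge1/(32k^2)$.* Indeed, $\Phi(z)\ge-k\beta-\frac34\beta\ge-1/(2k)$.

**Waiting times.** Fix the method's randomness and the infinite sequence of drawn atoms. Both are independent of the $c_j$. Number the queries and the iterations from 1, and count the output as a query.

Put $\tau_0=t_0=1$. For $j\ge1$, let $\tau_j$ be the first query at or after $\tau_{j-1}$ whose coordinate $c_j$ exceeds $\beta/2$. Let $t_j$ be the iteration in which it is made. Both are infinite if there is no such query.

A query numbered in $[\tau_{l-1},\tau_l)$ has $z_{c_l}\le\beta/2$. By (a), the run up to the moment when query $\tau_j$ is posed is therefore determined by $c_1,\dots,c_j$. So are $t_j$ and the span $V_j$ of the registers at the start of iteration $t_j$.

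Let $m=\lfloor n/(8p)\rfloor\ge n/(16p)$. For $j<k$ with $t_j$ finite, let $I_j$ be the set of indices drawn in iterations $t_j,\dots,t_j+m-1$. Every query in those iterations lies in

$$\Delta\cap\big(V_j+\operatorname{span}\{e_l:l\in I_j\}\big).$$

By Lemma 6, the coordinates that can exceed $\beta/2$ on this set form a set $B_j$ with

$$|B_j|\le n/8+8bk^2\le3n/16.$$

Set $B_j=\emptyset$ if $t_j$ is infinite. The set $B_j$ is determined by $c_1,\dots,c_j$, so

$$\mathbb P(c_{j+1}\in B_j)\le\frac{3n/16}{n-k}\le\frac14.$$

If $c_{j+1}\notin B_j$, then $t_{j+1}\ge t_j+m$. By Markov's inequality, with probability at least $1/2$ this happens for at least $k/2$ values of $j$. In that case

$$t_k>km/2\ge kn/(32p).$$

An output produced after at most $kn/32$ draws then precedes query $\tau_k$, and by (b) its error is at least $1/(32k^2)$. Averaging over the choice of $c_1,\dots,c_k$ gives a fixed function for which this has probability at least $1/2$. ∎
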